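\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\un}{\mathbf{1}}

\title{Freeze the Policy: a Short Proof of Error Averaging\\ in KL-Regularized Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vieillard et al.\ (2020) showed that, for value iteration with Kullback-Leibler (KL) regularization, the loss of the last policy is controlled by the average of the estimation errors, with a factor linear in the horizon. We give a short proof of their component-wise bound, starting from the definition of the algorithm. The regularized evaluation step can be written with an arbitrary policy in place of the current one. Freezing this policy gives a linear recursion with constant coefficients, and one summation yields an exact formula for the value of every policy. The bound follows by subtracting two instances of this formula. No convex conjugate, auxiliary regularized Bellman operator or monotonicity argument is needed. As a complement, we correct a sign and a constant in the companion bound for entropy regularization.
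\end{abstract}

\section{Introduction}

In approximate value iteration (VI), the loss of the computed policy is bounded by a discounted average of the norms of the errors, times the square of the horizon $(1-\gamma)^{-1}$, and this square cannot be removed~\citep{scherrer2012use}. Dynamic Policy Programming~\citep{azar2012dynamic} and Speedy Q-learning~\citep{azar2011speedy} showed that errors can be made to compensate across iterations. Within the framework of~\citet{geist2019theory}, \citet[Thm.~1]{vieillard2020leverage} then proved that a Kullback-Leibler (KL) penalty between consecutive policies achieves this compensation with a single power of the horizon. Their analysis underlies Munchausen reinforcement learning~\citep{vieillard2020munchausen} and later sample complexity results~\citep{kozuno2022kl}.

The original proof follows the average $h_k$ of the $q$-values. By convex conjugacy, it writes each evaluation step as a difference of two entropy-regularized Bellman operators with different temperatures. From there it derives a recursion for $h_k$, extracts a regularized Bellman residual, and compares it with the residuals of the optimal and current policies.

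We show that this machinery can be avoided. The function that the evaluation step averages over the next action does not depend on that action. Therefore, \emph{any} policy can be used for this average, and we may use the same one at all iterations. The equations of the algorithm are then linear with constant coefficients, and we add them up. The sum gives the value of the frozen policy exactly. Freezing first an optimal policy, then the last computed one, proves the theorem. The whole argument is in Appx.~\ref{appx:prop} and~\ref{appx:thm1} and takes less than a page.

\section{Background and Notations}
\label{sec:background}

We keep the notations of~\citep{vieillard2020leverage}. Consider a Markov decision process with finite state and action sets $\s$ and $\A$, kernel $P$, discount $\gamma\in(0,1)$ and reward $r\in\R^{\s\times\A}$, with $\|r\|_\infty\leq r_{\max}$. Set $v^\tau_{\max}=\frac{r_{\max}+\tau\ln|\A|}{1-\gamma}$ for $\tau\geq0$, and $v_{\max}=v^0_{\max}$. Inequalities and scalar functions act component-wise, and $\un$ is the all-ones vector. The symbol $\propto$ means equality up to a positive factor that depends only on the state.

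For $f,g\in\R^{\s\times\A}$ and $v\in\R^\s$, let $\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$ and $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. A policy $\pi$ defines the stochastic matrix $P_\pi$ by $P_\pi f=P\langle\pi,f\rangle$. Its value is
\[
    q_\pi=R_\pi r,\qquad\text{where } R_\pi=(I-\gamma P_\pi)^{-1}=\sum_{t\geq0}\gamma^tP_\pi^t .
\]
The matrix $R_\pi$ is non-negative and its rows sum to $\frac1{1-\gamma}$. We fix an optimal policy $\pi_*$, that is, one with $q_*:=q_{\pi_*}\geq q_\pi$ for all $\pi$~\citep{puterman1994}.

The entropy is $\hc(\pi)=-\langle\pi,\ln\pi\rangle$, and the KL divergence is $\kl(\pi\|\mu)=\langle\pi,\ln\pi-\ln\mu\rangle\geq0$. We will use the softmax formula: for $c>0$,
\begin{equation}
    \argmax_\pi\big(\langle\pi,f\rangle+c\hc(\pi)\big)\propto\exp(f/c).
    \label{eq:softmax}
\end{equation}
Indeed, for the policy $\nu\propto\exp(f/c)$, the objective equals $-c\kl(\pi\|\nu)$ plus a term free of $\pi$.

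\section{Regularized VI}
\label{sec:regVI}

\paragraph{Dual Averaging VI.}

For $\lambda,\tau\geq0$, the regularized greedy and evaluation operators are
\begin{align*}
    \gc^{\lambda,\tau}_\mu(q)&=\argmax_\pi\big(\langle\pi,q\rangle-\lambda\kl(\pi\|\mu)+\tau\hc(\pi)\big),\\
    T^{\lambda,\tau}_{\pi|\mu}q&=r+\gamma P\big(\langle\pi,q\rangle-\lambda\kl(\pi\|\mu)+\tau\hc(\pi)\big),
\end{align*}
and $\mu$ is omitted when $\lambda=0$. Both schemes of~\citep{vieillard2020leverage} start from the uniform policy $\pi_0$ and from some $q_0$ with $\|q_0\|_\infty\leq v_{\max}$. The errors $\epsilon_j\in\R^{\s\times\A}$ are arbitrary. DA-VI($\lambda$,0), for $\lambda>0$, and DA-VI($\lambda$,$\tau$), for $\tau>0$, are respectively
\begin{equation}
    \begin{cases}
        h_j=\frac1{j+1}\sum_{i=0}^jq_i\\
        \pi_{j+1}=\gc^{0,\frac\lambda{j+1}}(h_j)\\
        q_{j+1}=T^{\lambda,0}_{\pi_{j+1}|\pi_j}q_j+\epsilon_{j+1}
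    \end{cases}
    \quad\text{and}\qquad
    \begin{cases}
        h_j=\beta h_{j-1}+(1-\beta)q_j\\
        \pi_{j+1}=\gc^{0,\tau}(h_j)\\
        q_{j+1}=T^{\lambda,\tau}_{\pi_{j+1}|\pi_j}q_j+\epsilon_{j+1}
    \end{cases}
    \label{eq:davi}
\end{equation}
for $j\geq0$, with $\beta=\frac\lambda{\lambda+\tau}$ and $h_{-1}=0$ on the right. The Mirror Descent form, MD-VI, has the same evaluation step and the greedy step $\pi_{j+1}=\gc^{\lambda,\tau}_{\pi_j}(q_j)$. The main theorem concerns the case $\tau=0$.

\paragraph{Freezing the policy.}

As written, the evaluation step involves a different matrix $P_{\pi_{j+1}}$ at each iteration. The next proposition, proved in Appx.~\ref{appx:prop}, lets us choose this matrix.

\begin{prop}
    \label{prop:freeze}
    Consider DA-VI($\lambda$,0) or MD-VI($\lambda$,0), and let $\ell_j=\lambda\ln\frac{\pi_j}{\pi_0}$. For every policy $\pi$ and every $j\geq0$,
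    \begin{equation}
        q_{j+1}=r+\gamma P_\pi\,(q_j+\ell_j-\ell_{j+1})+\epsilon_{j+1}.
        \label{eq:frozen}
    \end{equation}
\end{prop}

In particular, $\pi$ may be a policy that the algorithm only computes long after iteration $j$.

\paragraph{Links to existing analyses.}

The fact behind Prop.~\ref{prop:freeze} is well known: at the regularized greedy policy, all actions have the same penalized value. It is the source of the path consistency equations of~\citet{nachum2017bridging,nachum2018trust}, and it is the equality case of the three-point lemma of mirror descent~\citep{chen1993convergence}. With a fixed reference policy, \citet[Lemma~B.3]{liu2026sharp} uses it to expand soft values along two different policies.

Summing mirror descent inequalities against the optimal policy is standard as well. The policies of the algorithm are then handled by a second argument. \citet{moulin2023optimistic} use Pinsker's inequality and the slow change of occupancy measures, and bound a regret over all iterates. For schemes with no divergence term in the evaluation step, \citet{liu2025td} and \citet{jia2026value} reach the last policy in the exact case through the monotonicity of the value estimates, a property that arbitrary errors destroy. Since Eq.~\eqref{eq:frozen} is an equality, we need no second argument: the last policy is treated as one more comparator.

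Closer to the theorem itself, \citet{kitamura2021geometric} extend its $\ell_\infty$ form to a varying $\lambda$. \citet{kozuno2022kl} prove related component-wise bounds for geometric averages in the zero-temperature limit, after rewriting the scheme with differences of log-sum-exp functions. The closest argument to ours remains the original one~\citep{vieillard2020leverage}. We owe to it the idea of telescoping over iterations and of comparing both values with the average of the $q$-functions. Our contribution is to freeze the policy before summing, and Tab.~\ref{tab:steps} shows what this saves. We are not aware of an earlier proof of the theorem along these lines.

\begin{table}[tbh]
    \centering
    \caption{Steps of the original proof~\citep{vieillard2020leverage}, and what becomes of them.}
    \label{tab:steps}
    \smallskip
    \begin{tabular}{p{0.60\linewidth}p{0.30\linewidth}}
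        \toprule
        Original proof & Present proof\\
        \midrule
        Softmax form of the greedy policy & kept\\
        Log-sum-exp formula for the regularized maximum & not needed\\
        Difference of two entropy-regularized operators, with a separate first iteration (Lemma~2) & replaced by Prop.~\ref{prop:freeze}\\
        Recursion for $h_k$ (Lemma~3), its Bellman residual, and conversion of residuals to values (Lemma~1) & one sum of linear equations, multiplied by $R_\pi$\\
        Greediness against a deterministic optimal policy & replaced by $\pi_k\leq1$\\
        \bottomrule
    \end{tabular}
\end{table}

\section{Theoretical Analysis}
\label{sec:analysis}

\paragraph{Analysis of DA-VI($\lambda$,0).}

In the following statement, Eq.~\eqref{eq:main} is Thm.~1 of~\citet{vieillard2020leverage}, with the same assumptions and constants. Eqs.~\eqref{eq:identity} and~\eqref{eq:signed} are the two steps that lead to it. The proof is in Appx.~\ref{appx:thm1}.

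\begin{theorem}
    \label{thm:main}
    Consider DA-VI($\lambda$,0) or MD-VI($\lambda$,0), and let $k\geq1$. Set $E_k=-\sum_{j=1}^k\epsilon_j$, $A^1_k=R_{\pi_*}-R_{\pi_k}$ and $g^1(k)=\frac4{1-\gamma}\frac{v^\lambda_{\max}}k$. Every policy $\pi$ satisfies
    \begin{equation}
        k\,q_\pi=\sum_{j=0}^{k-1}q_j+R_\pi\big(E_k+q_k-q_0+\gamma P_\pi\ell_k\big).
        \label{eq:identity}
    \end{equation}
    Consequently,
    \begin{equation}
        q_*-q_{\pi_k}\leq A^1_k\,\frac{E_k+q_k-q_0}k+\frac{\gamma\lambda\ln|\A|}{(1-\gamma)k}\un .
        \label{eq:signed}
    \end{equation}
    In particular, if $\|q_k\|_\infty\leq v_{\max}$, then
    \begin{equation}
        0\leq q_*-q_{\pi_k}\leq\left|A^1_k\frac{E_k}k\right|+g^1(k)\un .
        \label{eq:main}
    \end{equation}
\end{theorem}

Taking norms in Eq.~\eqref{eq:main} gives the familiar corollary
\[
    \|q_*-q_{\pi_k}\|_\infty\leq\frac2{1-\gamma}\bigg\|\frac1k\sum_{j=1}^k\epsilon_j\bigg\|_\infty+\frac4{1-\gamma}\frac{v^\lambda_{\max}}k .
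\]
Each of its features can be read from Eq.~\eqref{eq:identity}.

\textbf{Rate of convergence.} Apart from the errors, the summation leaves only the boundary terms $q_k-q_0$ and $\ell_k$, which are then divided by $k$. The entries of $\ell_k$ may tend to $-\infty$. This is harmless, because we need a lower bound only on its mean under $\pi_k$, which is a KL divergence. The term in $\lambda$ of Eq.~\eqref{eq:signed} is smaller than that of $g^1$ by a factor $\frac4{\gamma(1-\gamma)}$. Up to a factor~2, this dependency on $\lambda$ already appears in the $\ell_\infty$ statement of~\citep{kitamura2021geometric}.

\textbf{Horizon term.} The resolvent $R_\pi$ is applied once, so the errors are amplified by a single power of the horizon.

\textbf{Error term.} Once the policy is frozen, all errors enter the same linear equation. They are added before any inequality is used, which is why they can compensate.

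\paragraph{Analysis of DA-VI($\lambda$,$\tau$).}

This complement plays no role in the proof of Thm.~\ref{thm:main}. For $\tau>0$, let $q^\tau_\pi=R_\pi(r+\gamma\tau P\hc(\pi))$ be the fixed point of $T^{0,\tau}_\pi$. There is a policy $\pi^\tau_*$ such that $q^\tau_*:=q^\tau_{\pi^\tau_*}\geq q^\tau_\pi$ for all $\pi$~\citep{geist2019theory}. The next result, proved in Appx.~\ref{appx:thm2}, is a corrected form of Thm.~2 of~\citep{vieillard2020leverage}.

\begin{theorem}
    \label{thm:entropy}
    Consider DA-VI($\lambda$,$\tau$) with $\tau>0$, and let $k\geq0$. Set $P_{k:j}=P_{\pi_k}\cdots P_{\pi_j}$ (the identity if $j>k$), $E^\beta_k=(1-\beta)\sum_{j=1}^k\beta^{k-j}\epsilon_j$, and
    \[
        A^2_{k:j}=R_{\pi_{k+1}}P_{k:j+1}(I-\gamma P_{\pi_j})-P_{\pi^\tau_*}^{k-j},
        \qquad
        g^2(k)=\Big(1+\frac{1-\beta}{1-\gamma}\Big)v^\tau_{\max}\sum_{j=0}^k\gamma^{k-j}\beta^j .
    \]
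    Then
    \[
        0\leq q^\tau_*-q^\tau_{\pi_{k+1}}\leq\sum_{j=1}^k\gamma^{k-j}\big|A^2_{k:j}E^\beta_j\big|+2g^2(k)\un .
    \]
\end{theorem}

\begin{remark}
    \label{rk:corrections}
    The statement printed in~\citep{vieillard2020leverage} has $g^2(k)$ instead of $2g^2(k)$, and a sum instead of a difference in $A^2_{k:j}$. The factor~2 is present in the original proof until its last display. The sign changes in the lower bound on the residual, and has no effect on the $\ell_\infty$ corollary. Appx.~\ref{appx:rk} shows that each correction is necessary.
\end{remark}

\paragraph{Limitations of our analysis.}

As in the original result, the greedy step must be exact and the evaluation step must apply the regularized operator once. Otherwise, Eq.~\eqref{eq:frozen} fails in general. Also, our claim of a simpler proof concerns Thm.~\ref{thm:main}. For Thm.~\ref{thm:entropy}, freezing shortens the derivation of the recursion for $h_k$, but the rest is the usual propagation of errors, as in~\citep{vieillard2020leverage}.

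\section{Conclusion}

The iterates of KL-regularized VI satisfy the evaluation equation of every policy at once, up to the errors and a telescoping term. Summing this equation gives the value of any policy, and the bound of~\citet{vieillard2020leverage} follows by a subtraction. This single summation accounts for both the averaging of the errors and the linear dependency on the horizon.

\clearpage
\appendix

\paragraph{Content.} Appx.~\ref{appx:prop} and~\ref{appx:thm1} form the complete proof of the main theorem. Appx.~\ref{appx:thm2} and~\ref{appx:rk} deal with the additional entropy term.

\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:freeze}}
\label{appx:prop}

By Eq.~\eqref{eq:softmax}, DA-VI($\lambda$,0) has $\pi_j\propto\exp\big(\frac1\lambda\sum_{i<j}q_i\big)$, which also holds for the uniform policy $\pi_0$. Hence $\pi_{j+1}\propto\pi_j\exp(q_j/\lambda)$. For MD-VI($\lambda$,0), this relation is Eq.~\eqref{eq:softmax} with $f=q_j+\lambda\ln\pi_j$ and $c=\lambda$. Taking logarithms, the function
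\[
    q_j-\lambda\ln\frac{\pi_{j+1}}{\pi_j}=q_j+\ell_j-\ell_{j+1}
\]
does not depend on the action. So the right-hand side of Eq.~\eqref{eq:frozen} is the same for all $\pi$. For $\pi=\pi_{j+1}$, it is the definition of $q_{j+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{appx:thm1}

\paragraph{Sketch of proof.} We sum Eq.~\eqref{eq:frozen} with $\pi$ fixed, solve for $q_\pi$, and subtract the case $\pi=\pi_k$ from the case $\pi=\pi_*$.

\paragraph{Proof.} Let $S=\sum_{j=0}^{k-1}q_j$. As $\ell_0=0$, summing Eq.~\eqref{eq:frozen} over $j=0,\dots,k-1$ gives
\[
    S+q_k-q_0=kr+\gamma P_\pi(S-\ell_k)-E_k ,
\]
that is, $kr=(I-\gamma P_\pi)S+E_k+q_k-q_0+\gamma P_\pi\ell_k$. Multiplying by $R_\pi$ gives Eq.~\eqref{eq:identity}.

When we subtract Eq.~\eqref{eq:identity} for $\pi_k$ from Eq.~\eqref{eq:identity} for $\pi_*$, the sum $S$ cancels:
\[
    k(q_*-q_{\pi_k})=A^1_k(E_k+q_k-q_0)+\gamma R_{\pi_*}P_{\pi_*}\ell_k-\gamma R_{\pi_k}P_{\pi_k}\ell_k .
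\]
We have $\ell_k\leq\lambda\ln|\A|\,\un$ because $\pi_k\leq1$, and $P_{\pi_k}\ell_k=\lambda P\kl(\pi_k\|\pi_0)\geq0$. Each $R_\pi$ being non-negative with row sums $\frac1{1-\gamma}$, Eq.~\eqref{eq:signed} follows.

Finally, if $\|q_k\|_\infty\leq v_{\max}$, then $\|q_k-q_0\|_\infty\leq2v_{\max}$, so $A^1_k(q_k-q_0)\leq\frac{4v_{\max}}{1-\gamma}\un$. Since $4v_{\max}+\gamma\lambda\ln|\A|\leq4v^\lambda_{\max}$, we obtain the upper bound of Eq.~\eqref{eq:main}. The lower bound is the optimality of $\pi_*$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}
\label{appx:thm2}

\paragraph{Sketch of proof.} Freezing the policy shows that $h_j$ follows entropy-regularized VI with averaged errors. We then propagate these errors through the decomposition used in~\citep{vieillard2020leverage}.

\paragraph{Proof.} For $j\geq-1$, we have $\pi_{j+1}\propto\exp(h_j/\tau)$, so $w_j=h_j-\tau\ln\pi_{j+1}$ does not depend on the action. As $(1-\beta)(\lambda+\tau)=\tau$ and $(1-\beta)\lambda=\beta\tau$, we have for $j\geq0$
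\[
    w_j-\beta w_{j-1}=(1-\beta)\Big(q_j-\lambda\ln\frac{\pi_{j+1}}{\pi_j}-\tau\ln\pi_{j+1}\Big).
\]
The evaluation step, multiplied by $1-\beta$, can thus be written with any policy $\pi$:
\[
    h_{j+1}-\beta h_j=(1-\beta)(r+\epsilon_{j+1})+\gamma P_\pi(w_j-\beta w_{j-1}).
\]
In other words, $e_j=h_j-r-\gamma P_\pi w_{j-1}$, which does not depend on $\pi$, satisfies $e_{j+1}=\beta e_j+(1-\beta)\epsilon_{j+1}$. Hence $e_j=E^\beta_j+\beta^je_0$, with $e_0=h_0-r-\gamma\tau\ln|\A|\,\un$. Expanding $w_{j-1}$ in the definition of $e_j$, we get for all $j\geq1$ and all $\pi$
\begin{equation}
    h_j-e_j=T^{0,\tau}_\pi h_{j-1}+\gamma\tau P\kl(\pi\|\pi_j)\geq T^{0,\tau}_\pi h_{j-1},
    \quad\text{with equality if }\pi=\pi_j .
    \label{eq:softvi}
\end{equation}

Let $b_j=q^\tau_*-h_j$ and $d_j=h_j-T^{0,\tau}_{\pi_{j+1}}h_j$. Since $d_k=(I-\gamma P_{\pi_{k+1}})(h_k-q^\tau_{\pi_{k+1}})$, the loss is $q^\tau_*-q^\tau_{\pi_{k+1}}=b_k+R_{\pi_{k+1}}d_k$. For $j\geq1$, Eq.~\eqref{eq:softvi} at ranks $j$ and $j+1$ gives
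\begin{align*}
    b_j&\leq q^\tau_*-T^{0,\tau}_{\pi^\tau_*}h_{j-1}-e_j=\gamma P_{\pi^\tau_*}b_{j-1}-e_j,\\
    d_j&\leq h_j-T^{0,\tau}_{\pi_j}h_j=e_j+\gamma P_{\pi_j}(h_{j-1}-h_j)=\gamma P_{\pi_j}d_{j-1}+(I-\gamma P_{\pi_j})e_j,
\end{align*}
where the last step uses $h_{j-1}-h_j=d_{j-1}-e_j$. Unrolling both inequalities,
\[
    q^\tau_*-q^\tau_{\pi_{k+1}}\leq\gamma^k\big(P^k_{\pi^\tau_*}b_0+R_{\pi_{k+1}}P_{k:1}d_0\big)+\sum_{j=1}^k\gamma^{k-j}A^2_{k:j}\big(E^\beta_j+\beta^je_0\big).
\]

It remains to bound the initial terms. Write $V=v^\tau_{\max}$. From $\|h_0\|_\infty\leq(1-\beta)V$, $\|q^\tau_*\|_\infty\leq V$ and $r_{\max}+\tau\ln|\A|=(1-\gamma)V$, we get
\[
    \|b_0\|_\infty\leq(2-\beta)V,\qquad
    \|d_0\|_\infty\leq(2-\beta-\gamma\beta)V,\qquad
    \|e_0\|_\infty\leq(2-\beta-\gamma)V .
\]
Moreover, $\|A^2_{k:j}\|_\infty\leq\frac{1+\gamma}{1-\gamma}+1=\frac2{1-\gamma}$. So both $\|b_0\|_\infty+\frac{\|d_0\|_\infty}{1-\gamma}$ and $\|A^2_{k:j}e_0\|_\infty$ are at most $C=\frac{2(2-\beta-\gamma)}{1-\gamma}V$. The initial terms therefore contribute at most $C\sum_{j=0}^k\gamma^{k-j}\beta^j=2g^2(k)$. This proves the upper bound, and the lower bound is the optimality of $\pi^\tau_*$. \qed

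\subsection{About Remark~\ref{rk:corrections}}
\label{appx:rk}

Take one state, two actions, $r=(1,-1)$, $r_{\max}=1$ and $\gamma=0.9$. A policy that plays the second action with probability $p$ has $q^\tau_\pi=r+9(1-2p+\tau\hc(\pi))\un$. We let $\tau\to0$ with $\beta$ and $k$ fixed. If $\pi_{k+1}$ concentrates on the second action, the loss $q^\tau_*-q^\tau_{\pi_{k+1}}$ tends to $(18,18)$.

\paragraph{The constant.} Let $k=0$, $\beta=0.99$ and $q_0=-r$. Then $\pi_1\propto\exp(-0.01\,r/\tau)$ concentrates on the second action. The sum over errors is empty and $g^2(0)\to11<18$. So the bound fails with $g^2$ in place of $2g^2$.

\paragraph{The sign.} Let $\beta=\frac12$ and $q_0=0$, and fix $k\geq2$ so large that $2g^2(k)\leq1$ for all $\tau\leq1$. Take $\epsilon_j=0$ for $j<k$ and $\epsilon_k=2u$, with $u=(-18,-14)$. Then $E^\beta_j=0$ for $j<k$ and $E^\beta_k=u$. Up to multiples of $\un$, we have $h_{k-1}=(1-\beta^{k-1})r$ and $h_k=(1-\beta^k)r+u$. So $\pi_k$ concentrates on the first action and $\pi_{k+1}$ on the second, and
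\[
    (I-\gamma P_{\pi_k})u\to(-1.8,\,2.2),\qquad R_{\pi_{k+1}}(I-\gamma P_{\pi_k})u\to(18,\,22).
\]
With a sum in $A^2_{k:k}$, the error term would tend to $|(18,22)+u|=(0,8)$, and the bound would fail even with $2g^2$. With the difference, it tends to $(36,36)$, in agreement with Thm.~\ref{thm:entropy}.

\end{document}
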